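# Compact linear programs for restricted 2-matching

Claude

*Autonomous unpublished manuscript*

**Abstract** In a restricted perfect 2-matching, the nodes of a graph are covered by disjoint doubled edges and odd cycles, and the cycles must come from a given collection. Pap described the convex hull of these vectors by an implicitly defined system with large coefficients. We prove that, for every fixed $k$, this polytope has an explicit extended formulation of polynomial size, provided that the graph is simple and every odd cycle longer than $k$ is allowed. The shorter odd cycles may be forbidden arbitrarily. This covers pentagon-free perfect 2-matching and every fixed level of the Cornuéjols–Pulleyblank hierarchy of relaxations of the travelling salesman problem. The formulation is a Sherali–Adams type program of level $2^{O(k^4)}$, with coefficients of absolute value at most 2. To prove that it is exact, we glue local distributions along a tree built from one of Pap's inequalities. From known lower bounds for matching we deduce that the degree of the polynomial must grow at least linearly with $k$, and that no polynomial size formulation exists on complete graphs of even order when the allowed cycles have bounded length.

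**Keywords** 2-matching · Extended formulation · Sherali–Adams hierarchy · Matching polytope · TSP

**Mathematics Subject Classification** 05C70 · 90C27 · 90C57

## 1 Introduction

The perfect 2-matching polytope is given by non-negativity and one equation per node. If all odd cycles are forbidden, it becomes twice the perfect matching polytope, which has no linear description of polynomial size even with additional variables [10]. Between the two lie the polytopes obtained by forbidding the odd cycles of length at most $k$. Cornuéjols and Pulleyblank [5] studied them as increasingly strong relaxations of the travelling salesman problem. For $k=3$ they found a description with one inequality per triangle [3]. That approach fails for pentagons, see Schrijver [11, p. 544].

Pap [9] solved the weighted problem for every fixed $k$ and gave a complete linear description. His inequalities are weighted sums of nested blossom inequalities. They may involve the whole graph, and their weights are specified only by the requirement that the sum be valid. This leaves a basic question open. Beyond $k=3$, do these polytopes have small descriptions, or are they already as complicated as the matching polytope?

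We show that they have small descriptions for every fixed $k$. All of Pap's inequalities follow from a linear program that never looks at more than a constant number of nodes at a time.

### 1.1 Notation

Graphs are simple, except those obtained by contraction. Let $G=(V,E)$ have $n$ nodes. We write $d(v)$ for the set of edges at $v$, $E[U]$ for the set of edges inside $U\subseteq V$, and $V(F)$ for the set of nodes met by $F\subseteq E$. The incidence vector of $F$ is $\chi_F$.

Let $\mathcal H$ be a collection of odd cycles of $G$. The other odd cycles are *forbidden*. An *$\mathcal H$-matching* is a vector $x\in\{0,1,2\}^E$ whose support is a node-disjoint union of edges of value 2 and cycles of $\mathcal H$ with all values 1. It is *perfect* if it covers $V$. The convex hull of the perfect $\mathcal H$-matchings is $\mathcal P(G,\mathcal H)$. We call $\mathcal H$ *$k$-complete* if it contains every odd cycle of length more than $k$.

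The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$.

### 1.2 Known polyhedral results

We use Edmonds' description of the matching polytope.

**Theorem 1** (Edmonds [6]) *A vector $z\in\mathbb R^E$ is a convex combination of matchings if and only if $z\ge0$, $z(d(v))\le1$ for every node $v$, and $z(E[U])\le(|U|-1)/2$ for every odd set $U$.*

If $\mathcal H$ is 3-complete, then $\mathcal P(G,\mathcal H)$ is given by $x\ge 0$, the equations $x(d(v))=2$, and $x(C)\le2$ for the forbidden triangles $C$ [3]. For general $\mathcal H$, arbitrarily large coefficients are needed in the original variables [4, 9]. Pap's description, which holds for every $\mathcal H$, is recalled as Theorem 7. He also gave strongly polynomial algorithms for two cases: $\mathcal H$ is $k$-complete for a fixed $k$, or $\mathcal H$ can be listed in polynomial time.

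### 1.3 Known results on extended formulations

A polynomial algorithm does not imply a polynomial size formulation. Let $\mathcal M_n$ be the matching polytope of $K_n$.

**Theorem 2** (Rothvoss [10]) *For even $n$, the perfect matching polytope of $K_n$ has extension complexity $2^{\Omega(n)}$.*

**Theorem 3** (Sinha [13]) *There is a constant $\alpha>0$ such that, for $2/n\le\varepsilon\le1$, every polytope $P$ with $\mathcal M_n\subseteq P\subseteq(1+\varepsilon)\mathcal M_n$ satisfies $\operatorname{xc}(P)\ge\binom n{\lfloor\alpha/\varepsilon\rfloor}$.*

Compact formulations are known for the cone of feasible directions at one given vertex. Ventura and Eisenbrand [14] found one for perfect matchings. Recently Mömke [8] found one for triangle-free *simple* 2-matchings, where no edge may be doubled. He uses consistent distributions on the edges around a bounded number of nodes, in the manner of Sherali and Adams [12], and examines them by adaptive queries. Our variables and queries are of the same kind. Our program, however, describes a whole polytope and does not depend on a given solution.

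### 1.4 Summary of the main results and methods

The main result is the following.

**Theorem 4** *Let $k\ge3$ and $t(k):=k^6\,3^{4k^4+4}$. For every simple graph $G$ on $n$ nodes and every $k$-complete collection $\mathcal H$,*
$$\operatorname{xc}(\mathcal P(G,\mathcal H))\le(n^3+1)^{t(k)}.$$
*For fixed $k$, the formulation can be written down in polynomial time from $G$ and the list of forbidden cycles. The same holds, with $2n$ in place of $n$, for the convex hull of all $\mathcal H$-matchings.*

The formulation is given in Theorem 6. The next result, a short consequence of Theorems 2 and 3, shows its limits.

**Theorem 5**

1. *If $n\ge2k$ and $\mathcal H$ consists of the odd cycles longer than $k$, then $\operatorname{xc}(\mathcal P(K_{2n},\mathcal H))\ge\binom n{\lfloor\alpha k\rfloor}$.*
2. *Let $p$ be a fixed odd number. If $n$ is even and no cycle of $\mathcal H$ has length divisible by $p$, then $\operatorname{xc}(\mathcal P(K_n,\mathcal H))\ge2^{\Omega(\sqrt n)}$. In particular, this holds if the cycles of $\mathcal H$ have bounded length.*

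Thus the two families of problems solved in [9] differ polyhedrally. Forbidding only short cycles gives compact linear programs, while allowing only short cycles does not.

To prove Theorem 4, we fix a solution of the program and one of Pap's inequalities. From the inequality we build a tree on its nodes, and a bounded set of *hubs* for each node (Sect. 3). Each node explores the local distributions around its hubs, and we glue these explorations along the tree (Sect. 5). Gluing along a tree is standard for graphs of bounded tree-width, see for example [2]. Here there is no bound on the tree-width, and the glued object need not be a 2-matching at all.

Nevertheless, it always satisfies the inequality. A violation would yield an alternating path of small loss that ends at an inconsistency (Sect. 7). Since long odd cycles are allowed, every such path has to pass through hubs regularly (Sect. 4). The explorations therefore agree all along the path, and there is no inconsistency at its end.

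## 2 The extended description

A *star* at $v$ is a vector in $\{0,1,2\}^{d(v)}$ with sum 2. A *pattern* on $U\subseteq V$ assigns a star to each node of $U$, subject to two conditions:

1. The two ends of each edge of $E[U]$ give it the same value.
2. No forbidden cycle in $E[U]$ has all its values equal to 1.

Even cycles are permitted in patterns. For an integer $t\ge1$, take a variable $\mu(\beta)$ for each pattern $\beta$ on at most $t$ nodes, and consider the system

$$\mu\ge0,\qquad \mu(\emptyset)=1, \tag{1}$$

$$\mu(\beta)=\sum_{\gamma}\mu(\gamma)\quad\text{if $\beta$ is a pattern on $U$, $|U|<t$, and $v\notin U$,} \tag{2}$$

$$x(e)=\sum_{\sigma}\sigma(e)\,\mu(\sigma)\quad\text{if } v\in V,\ e\in d(v). \tag{3}$$

In (2), $\gamma$ ranges over the patterns on $U+v$ that extend $\beta$. In (3), $\sigma$ ranges over the stars at $v$.

**Theorem 6** *Let $G$ be a simple graph, let $k\ge3$, and let $\mathcal H$ be $k$-complete. If $t\ge t(k)$, then the projection of (1)–(3) to the variables $x$ is exactly $\mathcal P(G,\mathcal H)$.*

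A perfect $\mathcal H$-matching gives a solution: put $\mu=1$ on its restrictions and $\mu=0$ elsewhere. For the other inclusion we need Pap's description.

A family $\mathcal L$ of non-empty edge sets is *nice* if any two members are nested or node-disjoint, and for each $F\in\mathcal L$ the graph $(V(F),F)$ is factor-critical and remains so when the maximal members properly contained in $F$ are contracted. (In [9], node-disjointness follows from the requirement that one matching has $(|V(F)|-1)/2$ edges in every member $F$.) For $m:\mathcal L\to\mathbb R_+$, the pair $(\mathcal L,m)$ is a *valid system* if every $\mathcal H$-matching, perfect or not, satisfies
$$\sum_{F\in\mathcal L}m(F)\,x(F)\le\sum_{F\in\mathcal L}m(F)(|V(F)|-1). \tag{4}$$

**Theorem 7** (Pap [9, Theorem 7]) *The polytope $\mathcal P(G,\mathcal H)$ is determined by $x\ge0$, the equations $x(d(v))=2$, and the inequalities (4) of the valid systems.*

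As observed in [9, Sect. 2], it is enough to take families with a single maximal member. We may also discard members of multiplicity zero. Non-negativity and the degree equations follow from (1)–(3), so only (4) remains to be proved.

## 3 The structure of a valid inequality

Except in Sect. 6, we fix a $k$-complete collection $\mathcal H$ and a valid system $(\mathcal L,m)$ with $m>0$ and a single maximal member $F_0$. Put $V_0=V(F_0)$ and $G_0=(V_0,F_0)$. Distances are measured in $G_0$. Define
$$w(e)=\sum_{F\ni e}m(F),\qquad \lambda(F)=\sum_{F'\supseteq F}m(F'),\qquad W=\sum_{F}m(F)\frac{|V(F)|-1}2,$$
with all sums taken over members of $\mathcal L$. Then (4) reads $w\cdot x\le2W$. For an edge $e$ with an end in $V(F)$ we have
$$e\in F\iff w(e)\ge\lambda(F). \tag{5}$$

A *$v$-matching* is a perfect matching of $G_0-v$. Its *loss* is
$$\ell(N)=W-w(N)=\sum_Fm(F)\,\ell_F(N),\qquad\text{where } \ell_F(N)=\frac{|V(F)|-1}2-|N\cap F|.$$
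Each $\ell_F(N)$ is a non-negative integer.

**Lemma 1** *Let $uv\in F_0$. Let $N$ be a $u$-matching and $N'$ a $v$-matching with $\ell(N)+\ell(N')<w(uv)$. Then the $u$–$v$ path of $N\triangle N'$ has fewer than $k$ edges.*

*Proof* The vector $\chi_N+\chi_{N'}+\chi_{\{uv\}}$ has weight more than $2W$. It consists of doubled edges, even cycles, and one odd cycle formed by the path and $uv$. Replace each even cycle by twice the heavier of its two perfect matchings. The result still violates (4), so the odd cycle is forbidden. Hence its length is at most $k$. □

A factor-critical graph with more than one node has an odd cycle, of length at least 3, whose contraction leaves a factor-critical graph [7]. Apply this repeatedly to the contracted graph of each $F\in\mathcal L$. We obtain a laminar family of node sets, called *blossoms*, that contains all singletons of $V_0$ and all sets $V(F)$. Each blossom $B$ other than a singleton is partitioned into *children* $B_0,\dots,B_{2r}$, joined in this cyclic order by $2r+1$ *cycle edges*. A cycle edge with both ends in $V(F)$ belongs to $F$.

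For $v\in B$ we define a perfect matching of $B-v$ recursively. Take the cycle edges that match the children not containing $v$ in pairs. This leaves one node to be omitted in each child, namely $v$ or the end of a chosen edge, and we continue in the children. For $B=V_0$, call the result $M_v$.

The matching $M_v$ has $(|B|-1)/2$ cycle edges inside every blossom $B$. By induction on the blossoms, it is the only $v$-matching with this property. In particular, $\ell(M_v)=0$. Let $\tau(e)$ be the number of blossoms containing $e$ if $e$ is a cycle edge, and 0 otherwise. We get:

> (U) $M_v$ is the unique $v$-matching $N$ for which $(w(N),\tau(N))$ is lexicographically maximum. The maximum is the same for all $v$.

Put $R(u,v)=M_u\triangle M_v$. If $u,v\in B$, then $R(u,v)$ lies inside $B$. If they are in different children, it follows the even arc of the cycle of $B$ between these children. Inside each child on this arc, it is the set $R(\cdot,\cdot)$ of its first and last node in that child. By induction, $R(u,v)$ is a single $u$–$v$ path. We regard $R(v,v)$ as the path with the one node $v$.

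For $e=uv\in F_0$, let $C(e)$ be the cycle $R(u,v)+e$. By Lemma 1,
$$|C(e)|\le k. \tag{6}$$
All cycle edges of a blossom $B$ give the same cycle, which we denote by $C_B$.

Fix a root $\rho\in V_0$ and put $M=M_\rho$. The *base* of a blossom $B$ is its unique node not covered by $M\cap E[B]$. The base of $F$ is that of $V(F)$. If $b$ is the base of $F$, then $M$ and $M_b$ agree inside $V(F)$. Hence
$$R(b,v)\text{ is a subpath of }R(\rho,v)\text{ and lies in }F,\quad\text{for every }v\in V(F). \tag{7}$$

We now define a tree $T$ on $V_0$, whose edges need not be edges of $G$. Number the children of each blossom $B$ so that $B_0$ contains the base of $B$. For $i\ne0$, join the base of $B_i$ to the node where the even arc from $B_0$ to $B_i$ leaves $B_0$. By induction, every blossom spans a subtree. Let $T[u,v]$ be the node set of the $u$–$v$ path in $T$.

**Lemma 2** *If $uv\in F\in\mathcal L$, then every node of $T[u,v]$ is in $V(F)$ and within distance $2k$ of $u$.*

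*Proof* The first assertion holds since $V(F)$ spans a subtree. If $b$ is the base of a blossom containing $u$, then all nodes of $T[u,b]$ lie on $R(u,b)$. This follows by induction from the definitions of $T$ and $R$.

We show that, for any two nodes $u,v$, each node of $T[u,v]$ is within distance $k$ of $R(u,v)$. By (6), this proves the lemma. We use induction on the smallest blossom $B$ containing both nodes. The case $u=v$ is trivial, so let $u\in B_i$ and $v\in B_j$ with $i\ne j$ and $i\ne0$.

Let $b_i$ be the base of $B_i$, and let $c$ be the node where $R(u,v)$ leaves $B_i$. Then $T[u,b_i]$ lies on
$$R(u,b_i)\subseteq R(u,c)\cup R(c,b_i)\subseteq R(u,v)\cup C_B.$$
The cycle $C_B$ meets $R(u,v)$, so these nodes are within distance $k$ of $R(u,v)$. If $j\ne0$, the same applies to $T[v,b_j]$.

The rest of $T[u,v]$ is $T[u',v']\subseteq B_0$. Here $u'$ is the node of $B_0$ joined to $b_i$, and $v'$ is the node joined to $b_j$, or $v$ itself if $j=0$. If $j\ne0$ and $i\equiv j\pmod 2$, then $u'=v'$ lies on $C_B$. Otherwise $R(u',v')$ is a subpath of $R(u,v)$, and induction applies. □

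Let $\Sigma(v)$ consist of $v$ and the nodes of all cycles $C(e)$ with $e\in R(\rho,v)$. This set changes slowly with $v$, and it is sparse near $v$.

**Lemma 3** *For $a,v\in V_0$ and $D\ge0$:*

(a) $|\Sigma(v)\setminus\Sigma(a)|\le k^2\operatorname{dist}(v,a)$;

(b) *$\Sigma(a)$ has at most $k^2(D+2k)$ nodes within distance $D$ of $a$.*

*Proof* For any $u$–$v$ path in $G_0$, the set $R(u,v)$ is the symmetric difference of the sets $C(e)-e$ over the edges $e$ of the path.

Thus $R(\rho,v)\triangle R(\rho,a)=R(v,a)$ has at most $k\operatorname{dist}(v,a)$ edges. Each of them contributes at most $k$ nodes to $\Sigma(v)$, which gives (a).

For (b), we may assume $a\ne\rho$. Fix a shortest $\rho$–$a$ path. Each $z\in\Sigma(a)$ lies on a cycle $C(f)$, where $f\in C(e)$ for an edge $e$ of this path. If $\operatorname{dist}(z,a)\le D$, then both ends of $e$ are within distance $D+2k$ of $a$. There are at most $D+2k$ such edges $e$, and each accounts for at most $k^2$ nodes. □

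## 4 Alternating paths of small loss

Let $F\in\mathcal L$ have base $b$. An *$F$-path* is a path $Q=(z_0,\dots,z_{2r})$ in $F$ with $z_0=b$, such that $z_iz_{i+1}\in M$ exactly when $i$ is odd. We allow $r=0$. Write $Q[i,j]$ for the subpath from $z_i$ to $z_j$. For a subpath $A$, put
$$\ell(A)=w(A\cap M)-w(A\setminus M).$$
Then $M_b\triangle Q$ is a $z_{2r}$-matching of loss $\ell(Q)$.

**Definition 1** An $F$-path $Q$ is *cheap* if $\ell(Q)<\lambda(F)$.

The following lemma is the main structural step. It says that a cheap path cannot stay away for long from a set determined by its end node.

**Lemma 4** *Let $Q$ be a cheap $F$-path ending in $v$. Among any $k$ consecutive nodes of $Q$, one is in $\Sigma(v)$.*

*Proof* We may assume $v\ne b$. Put $R=R(b,v)$. Let $Z$ be the set of nodes that are not covered by one and the same edge in all matchings $M_u$, $u\in V(R)$. Thus $Z$ is the union of the node sets of the cycles $C(e)$, $e\in R$. It contains $b$ and $v$, and $Z\subseteq\Sigma(v)$ by (7). An edge of $M_b$ has both ends or neither end in $Z$.

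If the lemma fails, then $Q$ has a subpath $A$ with both ends in $Z$ and with at least $k$ inner nodes, none of them in $Z$. The first and last edges of $A$ are not in $M$. The set $A\cap M$ covers the inner nodes, and it is contained in $M_u$ for every $u\in V(R)$.

Consider the pairs $(u,N)$ where $u\in V(R)$ and $N$ is a $u$-matching containing $A\setminus M$. Call such a pair *best* if $(w(N),\tau(N))$ is lexicographically maximum among all of them. Since $(v,M_b\triangle Q)$ is one of the pairs, a best pair has $\ell(N)<\lambda(F)$.

Let $(u,N)$ be best, and let $uu'$ be an edge of $R$. By (5) and Lemma 1, the $u$–$u'$ path $J$ of $N\triangle M_{u'}$ has fewer than $k$ edges. The path $A$ also lies in $N\triangle M_{u'}$, and it has more than $k$ edges. So it lies in another component, and is node-disjoint from $J$.

Exchanging the edges of $J$ gives a $u'$-matching $N\triangle J$ containing $A\setminus M$, and a $u$-matching $M_{u'}\triangle J$. The exchange preserves the sum of the two values $(w,\tau)$. The first new value is at most that of $N$, by the choice of $N$. The second is at most that of $M_{u'}$, by (U). Hence equality holds for both. This means that $(u',N\triangle J)$ is again best, and that $M_{u'}\triangle J=M_u$.

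In particular, the first node of $A$ is covered by the same edge in $M_u$ and $M_{u'}$. Continuing along $R$ in both directions, we find that it is covered by the same edge in every $M_u$, $u\in V(R)$. This contradicts its membership in $Z$. □

An initial segment of a cheap path need not be cheap, but cheap ones occur frequently.

**Lemma 5** *Let $Q=(z_0,\dots,z_{2r})$ be a cheap $F$-path, and let $0\le q\le2r$. There is an even $i\ge 0$ with $q-k\le i\le q$ such that $Q[0,i]$ is cheap.*

*Proof* For $F'\in\mathcal L$, a *run* of $F'$ is a maximal subpath of $Q$ in $F'$ with at least one edge. A run is a *return* if its last edge is not in $M$. In that case $F'\subsetneq F$. The last node of the return is not covered by $M\cap F'$, so it is the base of $F'$. The first edge of a return is in $M$, since otherwise its first node would be the base too. Two returns with a common node belong to nested members of $\mathcal L$, so one of the two contains the other.

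Suppose that $i$ is even and $z_i$ is not an inner node of a return. Then each run of $Q[i,2r]$ either ends with an edge of $M$ or is a whole return. In both cases at least half of its edges are in $M$. Summing with the multiplicities gives $\ell(Q[i,2r])\ge0$. Thus $Q[0,i]$ is cheap.

If $z_q$ is on no return, we can therefore take $i=q$ or $i=q-1$. Otherwise let $A=Q[i+1,j]$ be the maximal return containing $z_q$. Here $i$ is even and $j$ is odd. By maximality, neither $z_i$ nor $z_{j+1}$ is an inner node of a return. So $Q[0,i]$ and $Q[0,j+1]$ are cheap. The latter gives
$$\ell(Q[0,i])-w(z_iz_{i+1})+\ell(A)+w(z_jz_{j+1})<\lambda(F)\le w(z_jz_{j+1}).$$

The reverse of $A$ is an $F'$-path for some $F'$ with base $z_j$. Hence the $z_i$-matching $M_b\triangle Q[0,i]$ and the $z_{i+1}$-matching $M_{z_j}\triangle A$ have total loss less than $w(z_iz_{i+1})$. Their symmetric difference contains $A$, which starts at $z_{i+1}$. By Lemma 1, $A$ has fewer than $k$ edges. Thus $q-i\le j-i\le k$. □

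**Definition 2** Put $K=4k^4$. The set $S(a)$ of *hubs* of $a\in V_0$ consists of the nodes of $\Sigma(a)$ within distance $2K$ of $a$.

We have $a\in S(a)$, and $|S(a)|\le9k^6$ by Lemma 3(b).

**Lemma 6** *Let $(z_0,\dots,z_L)$ be a walk in $F$ consisting of a cheap $F$-path followed by at most $k$ further edges. Let $0\le q\le L$, and let $a\in V(F)$ be within distance $2k$ of $z_q$. Then $z_h\in S(a)$ for some $h$ with $\max\{0,q-K\}\le h\le q$.*

*Proof* All these nodes $z_h$ are within distance $K+2k\le2K$ of $a$, so it is enough to find one in $\Sigma(a)$. If $q\le K$, then $z_0$ will do, by (7).

Let $q>K$. The walk has a cheap initial segment ending in some $z_i$ with $q-k\le i\le q$: use Lemma 5, or the whole $F$-path if $q$ is beyond its end. The sequence $z_{q-K},\dots,z_i$ has more than $K-k\ge k(3k^3+1)$ nodes. By Lemma 4, more than $3k^3$ of them are in $\Sigma(z_i)$. Since $\operatorname{dist}(z_i,a)\le3k$, Lemma 3(a) shows that one of these is in $\Sigma(a)$. □

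## 5 The gluing method

Let a star $s_v$ be given for each $v\in V_0$, with no consistency assumed. Define
$$\operatorname{val}(s)=\frac12\sum_{v\in V_0}\ \sum_{e\in d(v)}w(e)\,s_v(e).$$
Call an edge $uv\in F_0$ *agreed* if $s_u(uv)=s_v(uv)>0$. The next lemma says that if the stars violate (4), then a cheap path leads to a place where they fail to be a pattern. Its proof is given in Sect. 7.

**Lemma 7** *Suppose $\operatorname{val}(s)>2W$. Then for some $F\in\mathcal L$ there is a cheap $F$-path whose edges outside $M$ are agreed, and whose last node $v$ satisfies one of the following:*

(a) *some edge $e=vu\in F$ has $s_v(e)>0$ and $s_v(e)\ne s_u(e)$;*

(b) *$v$ lies on a forbidden cycle consisting of agreed edges of $F$.*

*Proof of Theorem 6* Let $(x,\mu)$ satisfy (1)–(3) with $t\ge t(k)$. We have to show that $w\cdot x\le2W$.

For $a\in V_0$, consider the following exploration. Ask for the star of $a$, and then for the stars of its other hubs. Then perform $K+1$ rounds. In each round, ask for the stars of all new nodes joined to a previously revealed node by an edge of $M$, or by an edge of $F_0$ that is positive in the revealed star. The resulting pattern is a *view* of $a$. Each revealed node leads to at most three others, so a view has at most $9k^6\cdot3^{K+2}/2=t(k)/2$ nodes.

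Applying (2) to one question at a time shows that the values $\mu(\beta)$ form a probability distribution on the views $\beta$ of $a$. For views $\beta$ of $a$ and $\beta'$ of $a'$, give the pair probability $\mu(\beta\cup\beta')$ if they agree on their common nodes and their union is a pattern. Give it probability 0 otherwise. Running the exploration of $a'$ after $\beta$ has been revealed, and using (2), shows that the sum over $\beta'$ is $\mu(\beta)$. By symmetry, the sum over $\beta$ is $\mu(\beta')$.

Choose a random view $Y_\rho$ of the root. Moving away from $\rho$ in $T$, choose each view $Y_a$ conditionally on that of its parent, according to these joint distributions. Every $Y_a$ then has its prescribed distribution, and:

> (C) If $a$ and $a'$ are adjacent in $T$, then $Y_a$ and $Y_{a'}$ give the same star to each node that they both reveal.

Let $s_v$ be the star of $v$ in $Y_v$. It is distributed according to $\mu$, so the expectation of $\operatorname{val}(s)$ is $w\cdot x$ by (3). We show that $\operatorname{val}(s)\le2W$ for every outcome.

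Suppose not. Take the path of Lemma 7. Extend it by the edge $e$ in case (a), or once around the forbidden cycle in case (b). This gives a walk $(z_0,\dots,z_L)$ as in Lemma 6, in which every edge $z_jz_{j+1}$ is in $M$ or positive in $s_{z_j}$. Put
$$I_q=\{z_j:\max\{0,q-K\}\le j\le q\}.$$
We claim that $Y_{z_q}$ reveals every $z\in I_q$ and gives it the star $s_z$.

This is clear for $q=0$. Assume it for some $q<L$. By Lemmas 2 and 6, every node of $T[z_q,z_{q+1}]$ has a hub in $I_q$. All nodes of $I_q+z_{q+1}$ are within $K+1$ steps of this hub along the walk. In particular, $Y_{z_q}$ also reveals $z_{q+1}$. Since $Y_{z_q}$ is a pattern, each edge of this part of the walk is in $M$ or is positive at both ends in $Y_{z_q}$.

Now move along $T$ from $z_q$ to $z_{q+1}$. Suppose that the current view reveals $I_q+z_{q+1}$ with the same stars as $Y_{z_q}$. The next view reveals its hub in $I_q$, and by (C) gives it the same star. Hence it reveals the neighbours of this hub on the walk, and by (C) gives them the same stars too. After $K+1$ rounds it has revealed all of $I_q+z_{q+1}$ with the same stars. The last view is $Y_{z_{q+1}}$, in which $z_{q+1}$ has the star $s_{z_{q+1}}$ by definition. This proves the claim.

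Consequently the stars $s_z$, $z\in I_L$, form a pattern. But $I_L$ contains both ends of $e$ in case (a), and the whole forbidden cycle in case (b). This is a contradiction. So (4) holds, and $x\in\mathcal P(G,\mathcal H)$ by Theorem 7. □

## 6 Size considerations

*Proof of Theorem 4* A node has at most $n^2$ stars, so there are at most $(n^3+1)^t$ patterns on at most $t$ nodes. For fixed $k$ and $t=t(k)$ they can be listed in polynomial time. The only inequalities in (1)–(3) are $\mu\ge0$. Thus the first two assertions follow from Theorem 6.

For the last one, take two copies of $G$ and join each node to its twin. Forbid only the forbidden cycles of the first copy. The resulting collection is $k$-complete. An $\mathcal H$-matching of the first copy extends to a perfect one: repeat it in the second copy, and double the joining edges at the uncovered nodes. Conversely, a perfect one restricts on the first copy to doubled edges, cycles of $\mathcal H$, and paths of value 1. Such a path is the average of two doubled matchings. So the projection to the first copy is the convex hull of all $\mathcal H$-matchings. □

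*Proof of Theorem 5* For the first part, project $\frac12\mathcal P(K_{2n},\mathcal H)$ to the edges inside a fixed set of $n$ nodes, and call the result $P$. Every matching of these nodes extends to a perfect matching of $K_{2n}$ with no further edge among them. So $\mathcal M_n\subseteq P$.

Each vertex of $P$ consists of disjoint edges of value 1, paths of value $\frac12$, and odd cycles of value $\frac12$ and length $j\ge k+1$. Such a path lies in $\mathcal M_n$. Such a cycle is $j/(j-1)$ times the average of its maximum matchings. Hence $P\subseteq(1+1/k)\mathcal M_n$, and Theorem 3 applies.

For the second part, replace each edge of $K_r$ by a path of length $p$. Choose $r$ even and as large as possible so that the result has at most $n$ nodes. Then $r=\Omega(\sqrt n)$. Add isolated edges to get a spanning subgraph of $K_n$. It contains no cycle of $\mathcal H$, so twice its perfect matching polytope is a face of $\mathcal P(K_n,\mathcal H)$. Projecting to one end edge of each path gives twice the perfect matching polytope of $K_r$. Now apply Theorem 2. If the cycles of $\mathcal H$ have bounded length, take $p$ larger than the bound. □

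Two questions remain open. First, the best exponent in Theorem 4 is only known to lie between $\Omega(k)$ and $2^{O(k^4)}$. With our value of $t(k)$, the program is not a practical replacement for Pap's algorithm. Second, Theorems 4 and 5 do not cover every set of allowed lengths. We do not know the extension complexity when exactly the lengths congruent to 1 modulo 4 are allowed.

## 7 Proof of Lemma 7

The proof decomposes the difference of two solutions after cutting it at bridges. Anshelevich and Karagiozova [1] used a related decomposition of cubic graphs for packing edges and triples.

The agreed edges form disjoint edges of value 2, and paths and cycles of value 1. From each forbidden cycle among them, remove one edge of least weight. Call the remaining agreed edges *sound*. A *defect* is a pair $(v,e)$ such that $e\in F_0\cap d(v)$, $s_v(e)>0$, and $e$ is not sound.

If $(v,e)$ is a defect and $e\in F$, then $v$ satisfies (a) or (b). Indeed, if $e$ is not agreed, then (a) holds. Otherwise $e$ is a lightest edge of a forbidden cycle, and applying (5) around the cycle shows that the whole cycle is in $F$. We may therefore assume the following, and deduce $\operatorname{val}(s)\le2W$.

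> (N) There is no $F$ with a cheap $F$-path, all of whose edges are sound or in $M$, that ends at a node $v$ with a defect $(v,e)$, $e\in F$.

An *$F$-state* is a pair $(y,\pi)$. Here $y$ is an $\mathcal H$-matching using only edges of $F$ that are sound or in $M$. The set $\pi$ consists of defects $(v,e)$ with $e\in F$, at distinct nodes $v$ not covered by $y$. For members $F'\subseteq F$ of $\mathcal L$, put
$$\delta_{F'}=|V(F')|-y(F')-|\{(v,e)\in\pi:e\in F'\}|,\qquad \iota=\sum_{F'\subsetneq F}m(F')(\delta_{F'}-1).$$
Each $\delta_{F'}$ is a non-negative integer. These quantities are affine functions of $y$ and the incidence vector of $\pi$.

**Proposition 1** *Under (N), every $F$-state satisfies $\iota+\lambda(F)(\delta_F-1)\ge0$.*

*Proof* We use induction on $F$. Restricting an $F$-state to a member $F'\subsetneq F$ may cut cycles into paths. Each such path is the average of two doubled matchings. So the restriction is a convex combination of $F'$-states, and it satisfies the inequality for $F'$.

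Given an $F$-state, let $F_1,\dots,F_j$ be the maximal members $F'\subsetneq F$ with $\delta_{F'}=0$. By induction, $F_i$ and the members inside it contribute at least $\lambda(F_i)-m(F_i)\ge\lambda(F)$ to $\iota$. All other terms of $\iota$ are non-negative. Thus every $F$-state satisfies
$$\iota\ge0,\qquad\text{and}\qquad \iota\ge\lambda(F)\ \text{ if }\delta_{F'}=0\text{ for some }F'\subsetneq F. \tag{8}$$

Suppose for contradiction that the proposition fails for $(y,\pi)$. By (8), we have $\delta_F=0$ and $\iota<\lambda(F)$. The equation $\delta_F=0$ says that every node of $V(F)$ is covered by $y$ or carries a defect of $\pi$.

The *neutral* state $(2\chi_{M\cap F},\emptyset)$ has $\iota=0$. Let $b$ be the base of $F$. Add a new node $b^*$, and put $M^*=(M\cap F)+b^*b$. Let $\Gamma$ be the component containing $b^*$ in the union of $M^*$ and the support of $y$.

Interchanging our state with the neutral state outside $\Gamma$ gives two $F$-states whose values of $\iota$ add up to the original value. By (8), neither exceeds it. So we may make the state neutral outside $\Gamma$, keeping $\delta_F=0$ and $\iota<\lambda(F)$. We call this *trimming*.

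Call a node set of $\Gamma-b^*$ *closed* if $y$ covers it, no edge of $y$ leaves it, and exactly one edge of $M^*$ leaves it. A closed set is the side of a bridge of $\Gamma$ that does not contain $b^*$. Hence the maximal closed sets are disjoint. Shrink each of them to a single node. The *terminals* of the resulting graph are $b^*$, the shrunk nodes, and the nodes carrying a defect of $\pi$. On this graph consider
$$z=\tfrac12\chi_{M^*}+\tfrac14y.$$
Its degree is $\frac12$ at the terminals and 1 at the other nodes.

Let $U$ be an odd node set of the shrunk graph. The inequality $z(E[U])\le(|U|-1)/2$ holds if $y(E[U])\le|U|-1$. It also holds if $M^*$ has at most $(|U|-3)/2$ edges inside $U$. In the remaining case, $U$ contains no terminal and is closed. This is impossible, since all maximal closed sets have been shrunk. By Theorem 1, there is a random matching $N$ with expectation $z$.

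Each $N$ covers all non-terminals, and it defines an $F$-state as follows.

1. Double the edges of $N$ other than $b^*b$.
2. Keep those defects of $\pi$ whose nodes are not covered by $N$.
3. Inside a maximal closed set, use $y$ if $N$ misses the shrunk node. Otherwise $N$ contains the edge of $M^*$ leaving the set, and we double the edges of $M$ inside it.
4. Remain neutral outside $\Gamma$.

The expectation of this state is the average of $(y,\pi)$ and the neutral state. So its expected value of $\iota$ is less than $\lambda(F)/2$. The event $b^*b\notin N$ has probability $\frac12$, and $\iota\ge0$ always. Hence some $N$ with $b^*b\notin N$ gives a state with $\iota<\lambda(F)$. Trim this state. The path of $N\triangle M^*$ starting at $b^*$ ends at another terminal, and there are two cases.

First suppose that it ends at a shrunk node. Then the trimmed state has no defects, and it is a perfect $\mathcal H$-matching of $(V(F),F)$. Add the doubled edges of $M_b$ outside $V(F)$. The resulting $\mathcal H$-matching has total value $|V(F')|$ on each member $F'\supseteq F$, and $|V(F')|-1$ on each member $F'$ disjoint from $F$. Its weight is therefore $2W+\lambda(F)-\iota>2W$. This contradicts validity.

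Now suppose that it ends at a node $v$ with a defect $(v,e)\in\pi$. Deleting $b^*$ from the path leaves an $F$-path $Q$ whose edges are sound or in $M$. The trimmed state consists of the doubled matching $(M\cap F)\triangle Q$ and the single defect $(v,e)$. Put $N'=M_b\triangle Q$. For $F'\subsetneq F$ we have
$$\delta_{F'}-1=2\ell_{F'}(N')-|\{e\}\cap F'|.$$
The left side is non-negative by (8). Since $\ell_{F'}(N')$ is an integer, it follows that $\ell_{F'}(N')\le\delta_{F'}-1$. All other members of $\mathcal L$ have $\ell_{F'}(N')=0$. Thus $\ell(Q)=\ell(N')\le\iota<\lambda(F)$. So $Q$ is cheap, contradicting (N). □

*Proof of Lemma 7* Assume (N). Give each sound edge its agreed value, and each defect $(v,e)$ the value $s_v(e)/2$. We check that this vector is a convex combination of $F_0$-states, treating the components of the sound edges separately.

Doubled edges, cycles of $\mathcal H$, and nodes with a defect of value 1 are already of the required form. An even cycle is the average of two doubled matchings. Every other component is a path of value 1, possibly a single node, with at most one defect of value $\frac12$ at each end. (A single node counts as both ends.) List its defects and edges in their order along the path. Taking the items in odd positions, or those in even positions, with doubled values gives two alternatives with the required average.

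Since $\lambda(F_0)=m(F_0)$, Proposition 1 says that every $F_0$-state satisfies
$$\sum_{F\in\mathcal L}m(F)(|V(F)|-\delta_F)\le2W.$$
The average of the left side over our convex combination is $\operatorname{val}(s)$. Hence $\operatorname{val}(s)\le2W$, as required. □
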